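# The Algebraic Degree of the Nearest Generalized Doubly Stochastic Matrix with Three or More Prescribed Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a real $n\times n$ matrix. Among the real matrices with all row and column sums equal to 1 and with the same first $k$ moments as $T$, let $A$ be closest to $T$ in Frobenius norm. For $k=2$, Glunt, Hayden and Reams obtained $A$ from a quartic equation. We determine what replaces the quartic. For $k=3$ and $n\ge4$, the algebraic degree of $A$ as a function of $T$ is exactly $12(n-2)^2-8$, and for $n\ge5$ its Galois group is the full symmetric group. For fixed $k\ge3$ the degree is $\Theta(n^{(k-1)(k-2)})$, and the Galois group contains the alternating group when $n\ge72k^2$. Hence for $k=3$ and $n\ge5$, and for each $k\ge4$ and all large $n$, an exact formula built from arithmetic, radicals and roots of polynomials must solve an equation of at least this degree. One such equation suffices.

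*Key words* generalized doubly stochastic, moments, nearest matrix, Euclidean distance degree, Galois group.

*MSC* 15B51, 12F10, 14Q20, 90C26

## 1 Introduction

Write $\mathbf e$ for the all-ones vector and $\mathbf e_i$ for the $i$th standard basis vector. A real $n\times n$ matrix $A$ is *generalized doubly stochastic* when $A\mathbf e=A^T\mathbf e=\mathbf e$, with no condition on the signs of its entries. Its $j$th moment is $\mathbf e_1^TA^j\mathbf e_1$. Given $T\in\mathbb R^{n\times n}$, we call $A$ an $M_j$ matrix when its $j$th moment equals that of $T$. By the *closest matrix* we mean a minimizer of the Frobenius norm $\|A-T\|$ over the generalized doubly stochastic matrices which are $M_1,\dots,M_k$. Complex matrices are transposed without conjugation, a vector $x$ is *isotropic* if $x^Tx=0$, and *generic* means outside a proper algebraic subset.

Glunt, Hayden and Reams solved this problem for $k=1$ in [6]; see also [1], where nonnegativity is imposed. In [7] they reduced the case $k=2$ to a quartic equation, whatever the value of $n$. We ask how far such explicit solutions can be extended. Ruling out radicals would not answer the question, since direct solutions of nearness problems commonly use matrix decompositions [11].

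We therefore say that the closest matrix has a *formula of order $w$* if, on some nonempty open set of real $T$, its entries are analytic functions lying in a finite tower of function fields over $\mathbb C(T)$, each step of which adjoins a radical or a root of a polynomial of degree at most $w$. This allows any number of nested eigenvalue and singular value decompositions of order at most $w$. We will prove that the least order of a formula is
$$12(n-2)^2-8\quad(k=3,\ n\ge5),\qquad\qquad \Theta\big(n^{(k-1)(k-2)}\big)\quad(k\ge3\text{ fixed},\ n\to\infty).$$
Thus three moments of a $5\times5$ matrix already require an equation of degree 100. These are unconditional statements about exact formulas, and they do not concern iterative approximation.

The degree we compute is a Euclidean distance degree in the sense of [4]. Bajaj [2] used Galois groups to rule out formulas in geometric optimization, and our notion of order is Duff's Galois width [5] with radicals allowed free of charge. We follow Harris [8] in deducing multiple transitivity from the irreducibility of a variety of tuples of solutions. Sylvester equations like those of Section 4 were used for another nearness problem in [9]. We know of no earlier determination of the degree, its growth or the Galois group for any $k\ge3$.

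## 2 The closest generalized doubly stochastic matrix as an algebraic function

Throughout, $k\ge3$, $n\ge k+1$, $m=n-2$ and $q=k-2$. As in [7], take an orthogonal $Q$ with $Q\mathbf e_n=\mathbf e/\sqrt n$ and $Q^T\mathbf e_1=\alpha\mathbf e_{n-1}+\beta\mathbf e_n$. Then $\alpha\beta\ne0$, and we can write a generalized doubly stochastic $A$ and the given $T$ as
$$Q^TAQ=\begin{bmatrix}B&x&0\\y^T&a&0\\0&0&1\end{bmatrix},\qquad Q^TTQ=\begin{bmatrix}C&c&*\\d^T&*&*\\ *&*&*\end{bmatrix},$$
with $B$ and $C$ of order $m$. A Schur complement gives
$$\sum_{j\ge0}z^j\,\mathbf e_1^TA^j\mathbf e_1=\frac{\beta^2}{1-z}+\frac{\alpha^2}{1-az-\sum_{j\ge0}z^{j+2}\,y^TB^jx}.$$
So the first $k$ moments and the numbers $a,y^Tx,\dots,y^TB^qx$ determine each other polynomially. The moments of $T$ thus fix $a$ and numbers $h_0,\dots,h_q$, and we must minimize
$$\|B-C\|^2+\|x-c\|^2+\|y-d\|^2\quad\text{subject to}\quad y^TB^jx=h_j\quad(0\le j\le q).$$
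Since $m\ge q+1$, the constraints can be met with $B$ a shift matrix, so a minimum exists.

Introduce multipliers $\lambda_0,\dots,\lambda_q$ and put $\pi(z)=\sum_j\lambda_jz^j$. Let $U$ and $W$ be the $m\times q$ matrices whose $j$th columns are $B^{j-1}x$ and $\sum_{i\ge j}\lambda_i(B^T)^{i-j}y$. The Lagrange conditions are
$$C=B-WU^T,\qquad c=x-\pi(B)^Ty,\qquad d=y-\pi(B)x,\qquad h_j=y^TB^jx.\tag{1}$$
They define a polynomial map $\mathbb C^N\to\mathbb C^N$, where $N=m^2+2m+q+1$, from *solutions* $(B,x,y,\lambda)$ to *data* $(C,c,d,h)$. For generic $h$ the constraints have independent gradients, by Sard's theorem. Every minimizer then satisfies (1), and $\lambda$ is determined rationally by the other quantities. In particular the map is dominant. Let $D=D(n,k)$ be its degree and $G=G(n,k)$ its Galois group.

A solution is *nondegenerate* if the Jacobian of the map is invertible there. No data have more than $D$ nondegenerate solutions. Over the data which have $D$ of them the map is a covering with monodromy group $G$ [8]. Also, a property which holds on a nonempty Zariski open set of solutions holds for all solutions of generic data.

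**Theorem 1** *Every nonempty open set of real $T$ contains a ball on which a closest matrix is given by an analytic function. The entries of any such function generate an extension of $\mathbb C(T)$ of degree $D$, whose Galois closure has group $G$. If $D\ge5$ and $G$ contains the alternating group on the $D$ solutions, then the least order of a formula is $D$.*

**Proof** The map from $T$ to the data has a rational section. Indeed, take
$$Q^TTQ=\begin{bmatrix}X&f\\0&0\end{bmatrix},\qquad X=\begin{bmatrix}C&c\\d^T&0\end{bmatrix}.$$
The $j$th moment is $\alpha^2\mathbf e_{n-1}^TX^j\mathbf e_{n-1}+\alpha\beta\,\mathbf e_{n-1}^TX^{j-1}f$. As $k\le n-1$, for generic $X$ we can prescribe $k$ moments by solving linear equations for $f$. The generic fibre is thus smooth and connected with a rational point, hence geometrically irreducible. Therefore $\mathbb C(C,c,d,h)$ is algebraically closed in $\mathbb C(T)$, and passing to $\mathbb C(T)$ changes neither $D$ nor $G$.

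Near a generic $T$ the solutions form $D$ analytic branches. If finitely many closed sets cover a ball, one of them has interior. So some branch is a minimizer on a ball, and any analytic choice of minimizer agrees with a branch on a ball. This proves the first two assertions.

A primitive element gives a formula of order $D$. The Galois closure of a tower of order $w$ has a group whose composition factors are cyclic or are subquotients of the symmetric group of degree $w$. If $w<D$, none is the simple alternating group of order $D!/2>w!$. ■

## 3 The closest generalized doubly stochastic matrix which is $M_1$, $M_2$ and $M_3$

Let $k=3$, and write $r=h_0$, $\mu=\lambda_0$ and $\nu=\lambda_1$. Subtracting $(h_1/r)I$ from $B$ and $C$, we may assume that $h_1=0$. Put
$$u=x^Tx,\qquad v=y^Ty,\qquad\varphi=1-\nu^2v,\qquad\psi=1-\nu^2u,\qquad H=C+C^T.$$
We will replace $(c,d)$ by $(\epsilon c,\epsilon d)$ and let $\epsilon\to0$. After eliminating $B=C+\nu yx^T$, the system (1) becomes
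$$\varphi x=(\mu I+\nu C^T)y+\epsilon c,\tag{2}$$
$$\psi y=(\mu I+\nu C)x+\epsilon d,\tag{3}$$
$$x^Ty=r,\qquad y^TCx=-\nu uv.\tag{4}$$
These equations imply
$$u=\mu r+\epsilon c^Tx,\qquad v=\mu r+\epsilon d^Ty,\tag{5}$$
$$(\varphi\psi-\mu^2)x-\mu\nu Hx-\nu^2C^TCx=\epsilon(\psi c+\mu d+\nu C^Td).\tag{6}$$
Let $Z=C-zI$, and let $\delta(z)$ be the discriminant of the characteristic polynomial of $Z^TZ$.

**Lemma 2** *For generic $C$, the polynomial $\delta$ has $m(m-1)$ roots, all simple, and none is $0$ or an eigenvalue of $C$. For every $z$ the eigenspaces of $Z^TZ$ are lines. If an eigenvector $x$ is isotropic, then $\delta(z)=0$ and $x^TZx\ne0$.*

**Proof** Let $\Delta$ be the discriminant of the characteristic polynomial of a symmetric matrix, a form of degree $m(m-1)$. On a generic line of diagonal matrices it has $\binom m2$ double roots. A small generic symmetric perturbation splits each of them, as in the $2\times2$ case. So $\Delta$ is squarefree.

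The map $Z\mapsto Z^TZ$ is a submersion at invertible matrices, and $\det Z$ does not divide $\Delta(Z^TZ)$. Hence $\det Z\cdot\Delta(Z^TZ)$ is squarefree, and so is its restriction to a generic line with direction $I$. Also $\delta(z)=\Delta(C^TC-zH)$ has degree $m(m-1)$, and $\delta(0)\ne0$.

A singular point of the plane curve $\det(\sigma I-Z^TZ)=0$ would give a multiple root of $\delta$, so the curve is smooth. At each of its points the adjugate of $\sigma I-Z^TZ$ is therefore a nonzero multiple of $xx^T$, where $x$ spans the eigenspace. The gradient with respect to $(\sigma,z)$ is the same multiple of $(x^Tx,\,2x^TZx)$. The last assertion follows. ■

The next two lemmas count the possible limits of solutions.

**Lemma 3** *For $\epsilon=0$ and generic $(C,r)$, the system (2)–(4) has exactly $12m^2-8m$ solutions with $\nu\ne0$, all nondegenerate.*

**Proof** Put $z=-\mu/\nu$ and $\rho=1/\nu-\nu u$. The system is equivalent to
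$$Zx=\rho y,\qquad Z^Ty=\rho x,\qquad u=v=-\nu zr,\qquad x^Ty=r.$$
If $u=0$ then $z=0$, contrary to Lemma 2. So we may put $\omega=-x^Ty/u$, and then
$$1/\nu=z\omega,\qquad r=z\omega^2(\rho-z\omega).$$
For fixed $z$ there are finitely many possible pairs $(\rho,\omega)$, by $u=v$ and Lemma 2 applied to $C$ and $C^T$. As $r$ is generic, $z$ is not a root of $\delta(z)\det Z$. Thus $\rho$ lies on an analytic branch of $\det(\rho^2I-Z^TZ)=0$. Differentiating the simple eigenvalue $\rho^2$ gives $\rho'(z)=\omega$, so
$$r=z\rho'^2(\rho-z\rho').\tag{7}$$
Conversely, a root of (7) gives exactly two solutions: scale the eigenvector $x$ so that $u=-r/\rho'$, and put $y=Zx/\rho$.

We count the roots of (7) by counting the poles of its right side on the compact, possibly disconnected, Riemann surface of $\rho$. Over each root $z_0$ of $\delta$ there are two simple ramification points, at which $\rho=\rho_0+\rho_1(z-z_0)^{1/2}+\cdots$ with $\rho_1\ne0$. Since $z_0\ne0$, each is a triple pole. There are no other finite poles. In particular $\rho$ is analytic where it vanishes, because $\det Z^TZ=(\det Z)^2$.

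Over $z=\infty$ there are $2m$ branches $\rho=\pm(z-\eta/2+O(1/z))$, where $\eta\ne0$ is an eigenvalue of $H$. Each gives a simple pole. So (7) has $6m(m-1)+2m$ roots, and the count follows.

For nondegeneracy, we check that the map $(B,x,y,\mu,\nu)\mapsto(c,d)$ given by (1) is a submersion where $c=d=0$ and $\nu r\ne0$. Suppose that $p_1^Tc+p_2^Td$ has zero differential. Varying $B$ gives $yp_1^T+p_2x^T=0$, so $p_1=tx$ and $p_2=-ty$. Varying $x$ then gives $2tx=0$, so $t=0$. Now apply Sard's theorem to the map from this smooth locus to $(C,h)$. ■

**Lemma 4** *For generic symmetric $H$ and generic $p,r$, the system*
$$(\mu_1I+\nu_1H)x=p,\qquad x^THx=0,\qquad x^Tx=r$$
*has exactly $4(m-1)$ solutions $(x,\mu_1,\nu_1)$, all nondegenerate. It has none if $r$ is replaced by $0$.*

**Proof** We may take $H=\operatorname{diag}(\eta_i)$. Since $p^THp\ne0$ we have $\nu_1\ne0$. With $z=-\mu_1/\nu_1$ the system reduces to
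$$\sum_i\frac{\eta_ip_i^2}{(\eta_i-z)^2}=0,\qquad\sum_i\frac{p_i^2}{(\eta_i-z)^2}=\nu_1^2r.$$
The first equation has $2m-2$ roots, which are simple by Bertini's theorem. For each $z$ the two sums are independent linear forms in the $p_i^2$, so for generic $p$ they have no common zero. Each root therefore gives two values of $\nu_1$ when $r\ne0$, and none when $r=0$. ■

**Theorem 5** *For $n\ge4$ we have $D(n,3)=12(n-2)^2-8$.*

**Proof** Fix generic $C,c,d,r$. The system (2)–(4) has $D$ solutions in Puiseux series in $\epsilon$, and we determine their limits. In this proof $|\cdot|$ is the nonarchimedean absolute value on Puiseux series, with $|\epsilon|<1$, extended to vectors by taking the maximum. The leading coefficient vectors of $x$ and $y$ are $\bar x$ and $\bar y$.

By symmetry assume that $|x|\ge|y|$. Then $|x|\ge1$ by (4). From (5) we see that
$$\bar x^T\bar x\ne0\quad\Longrightarrow\quad|u|=|v|=|\mu|=|x|^2=|y|^2.\tag{8}$$

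Case 1: $|\mu|\le|\nu|$. We have $|\nu y|\ge1$, since otherwise $|\varphi|=1$ and (2) gives $|x|<1$. Let $z$ be the limit of $-\mu/\nu$. The leading terms of (2) and (3) show that $Z^T\bar y\in\mathbb C\bar x$ and $Z\bar x\in\mathbb C\bar y$. So $\bar x$ is an eigenvector of $Z^TZ$.

Suppose that $\bar x$ is isotropic. Lemma 2 gives $z\ne0$ and $\bar x^TZ\bar x\ne0$. Hence $\bar x^T\bar y\ne0$, and $\bar y$, being a multiple of $Z\bar x$, is isotropic. Then $|x||y|=1$, so $|y|\le1$ and $|\mu|=|\nu|\ge1$. Now (5) gives $|v|\ge1$, contradicting $|v|<|y|^2$.

So (8) applies, and $|\nu|\ge|x|^2\ge1$. By (2), $|\varphi|\le|\nu|$, whence $|\nu|^2|x|^2=|1-\varphi|\le|\nu|$. Thus $|x|=|y|=|\mu|=|\nu|=1$, and the solution tends to one of those in Lemma 3.

Case 2: $|\mu|>|\nu|$ and $|\nu y|>|\epsilon|$. By (3), $\bar y$ is parallel to $\bar x$ and $|\psi|=|\mu||x|/|y|$. The right side of (6) and the term $\nu^2C^TCx$ are then smaller than $|\mu\nu x|$. So $\bar x$ is an eigenvector of $H$. The eigenvalues of $H$ are simple and nonzero, so $\bar x^T\bar x\ne0$ and $\bar x^TC\bar x\ne0$. Therefore $|y^TCx|=|x||y|=|x^Ty|=1$. By (8), $|u|=|v|=|\mu|=1$, and then $|\nu uv|<1$ contradicts (4).

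Case 3: $|\mu|>|\nu|$ and $|\nu y|\le|\epsilon|$. Here $|\varphi-1|\le|\epsilon|^2$. By (2), $\bar y$ is parallel to $\bar x$ and $|x|=|\mu y|$, so $|\mu|\ge1$. By (3), $|\psi|=|\mu|^2$. But $|\psi-1|\le|\nu x|^2\le|\epsilon\mu|^2$. Hence $|\mu|=1$, $|x|=|y|$ and $|\psi-1|\le|\epsilon|^2$.

Equation (6) now gives $|(\varphi\psi-\mu^2)x|\le|\epsilon|$, so $\mu=\pm1+O(\epsilon)$. Dividing (6) by $\epsilon$ shows that $c\pm d\in\operatorname{span}(\bar x,H\bar x)$. If $|x|>1$, then $|u|,|v|\le|x|$ by (5), and (4) forces $\bar x^T\bar x=\bar x^TH\bar x=0$. Lemma 4 excludes this. So $|x|=1$, and
$$y=\pm x+\epsilon y_1,\qquad\mu=\pm1+\epsilon\mu_1,\qquad\nu=\epsilon\nu_1$$
with $y_1,\mu_1,\nu_1$ bounded. Substitute these expressions, divide (2) and (3) by $\epsilon$, and set $\epsilon=0$. We obtain $y_1=d+\mu_1x+\nu_1Cx$ and
$$\mp(2\mu_1I+\nu_1H)x=c\pm d,\qquad x^THx=0,\qquad x^Tx=\pm r.\tag{9}$$
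By Lemma 4 this system has $4(m-1)$ nondegenerate solutions for each sign.

By the implicit function theorem, each solution in Lemma 3 and each solution of (9) is the limit of exactly one Puiseux solution. Hence $D=(12m^2-8m)+8(m-1)=12m^2-8$. ■

For the Galois group we use a classical fact: the projection of an irreducible complex projective hypersurface from a generic point has the full symmetric group as its monodromy group. A generic plane section reduces this to plane curves, for which see [12].

**Theorem 6** *For $n\ge5$, the group $G(n,3)$ is the full symmetric group.*

**Proof** Consider generic data with $c=-d=f$. Scaling $f$ towards $0$, Lemma 3 and the lower sign in (9) provide $D-4(m-1)$ nondegenerate solutions with $\nu\ne0$. Call this set $\Omega'$. In addition, $\mu=1$, $\nu=0$, $y=x-f$ gives a solution for every $x$ in
$$V=\{x:\ (x-f)^Tx=r,\ (x-f)^TCx=0\}.$$

Replace $c$ by $f+\epsilon p$, and substitute $y=x-f+\epsilon y_1$, $\mu=1+\epsilon\mu_1$, $\nu=\epsilon\nu_1$. As in (9), the limiting system consists of the Lagrange conditions for $p^Tx$ on $V$. When $f=0$ it has $4(m-1)$ nondegenerate solutions. For generic $f$ it has at least this many, and Theorem 5 leaves room for no more. For small $\epsilon$ they give a set $\Omega$ of solutions complementary to $\Omega'$.

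With $x=\xi+f/2$, the equations of $V$ are
$$\xi^T\xi=r+\tfrac14f^Tf,\qquad\xi^TH\xi+\xi^T(C-C^T)f=\tfrac14f^THf.$$
A generic pair of affine quadrics is affinely equivalent to a pair $\xi^T\xi=r'$, $\xi^TH\xi+\xi^Tf'=r''$. This pair has the displayed form: choose $f\ne0$ with $f^Tf'=0$ and $f^THf=4r''$, and then a skew-symmetric matrix taking $f$ to $f'$. So $V$ is a generic intersection of two quadrics, and it is irreducible since $m\ge3$.

By biduality, the critical points of $p^Tx$ form a fibre of the projection of the dual hypersurface of $\overline V$ from a generic point, namely the hyperplane at infinity. Loops in $p$ thus permute them arbitrarily. For small $\epsilon$ these loops fix $\Omega'$ pointwise. Hence $G$ contains the symmetric group on $\Omega$.

Next, $y\ne-x$ on $\Omega'$. Otherwise (1) would give $Cx=C^Tx$ and $f\in\operatorname{span}(x,Cx)$, which is impossible for generic $C,f$ when $m\ge3$. For nonzero $x,y$ with $y\ne-x$, the map $B\mapsto Bx+B^Ty$ is onto, since $px^T+yp^T=0$ forces $p=0$. The condition $c+d=0$ reads
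$$\nu(Bx+B^Ty)=(1-\mu)(x+y).$$
Where $\nu r\ne0$ and $y\ne-x$, it therefore defines an irreducible variety. So loops within $c+d=0$ act transitively on $\Omega'$. Perturbing these loops, we find that the stabilizer of $\Omega$ in $G$ is transitive on $\Omega'$.

Call two solutions equivalent if they are equal or their transposition lies in $G$. The classes have equal size, and the class containing $\Omega$ is either $\Omega$ or the whole set. But $4(m-1)$ does not divide $D=4(3(m^2-1)+1)$ when $m\ge3$. So $G$ contains every transposition. ■

Theorems 1, 5 and 6 give our first lower bound.

**Corollary 7** *For $k=3$ and $n\ge5$, the least order of a formula for the closest matrix is $12(n-2)^2-8$.*

## 4 The degree of the closest matrix which is $M_1,\dots,M_k$

Assume that $\lambda_q\ne0$. Let $S$ be the companion matrix of $\pi/\lambda_q$, with $S\mathbf e_j=\mathbf e_{j+1}$ for $j<q$. In $\mathbb C^q$ let $b=\mathbf e_1$ and $g=\mathbf e_q/\lambda_q$, so that $g^T(zI-S)^{-1}b=1/\pi(z)$. The definitions of $U,W$ and the equations for $c,d$ in (1) say, column by column, that $x=Ub$, $y=Wg$ and
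$$BU-US=(y-d)g^T,\qquad B^TW-WS^T=(x-c)b^T.$$
Eliminating $B=C+WU^T$, we find that (1) is equivalent to
$$C^TW-WS^T+UR=-cb^T,\qquad CU-US+WP=-dg^T,\tag{10}$$
$$P=U^TU-gg^T,\qquad R=W^TW-bb^T,\tag{11}$$
$$h_j=g^TW^TUS^jb\quad(0\le j<q),\qquad\sum_j\lambda_jh_j=g^TW^T(Wg-d).\tag{12}$$

For a triple $\theta=(S,P,R)$ with $P,R$ symmetric, let $L_{C,\theta}(U,W)$ be the pair of left sides in (10). This linear operator is symmetric, with quadratic form
$$\Psi(U,W)=\operatorname{tr}(2W^TCU-2W^TUS+W^TWP+U^TUR).$$
For invertible $\Gamma$, the *change of basis*
$$(U,W,S,P,R,b,g)\mapsto(U\Gamma,\ W\Gamma^{-T},\ \Gamma^{-1}S\Gamma,\ \Gamma^TP\Gamma,\ \Gamma^{-1}R\Gamma^{-T},\ \Gamma^{-1}b,\ \Gamma^Tg)$$
preserves (10)–(12) and $B,x,y$. Up to a change of basis, a generic $\theta$ has
$$\kappa=q(q+1)=(k-1)(k-2)$$
parameters, and this number will be our exponent.

If $m\ge2q$, then $(\lambda,P,R)$ is generic at a generic solution. To see this, take $B$ block diagonal with $x$ and $y$ in different blocks. Then $U$ and $W$ can be arbitrary matrices of rank $q$ supported in those blocks.

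**Theorem 8** *For fixed $k\ge3$ we have $D(n,k)=O(n^\kappa)$.*

**Proof** Let $m\ge2q$ and let the data be generic. At every solution $P$ is invertible and $RP$ has distinct eigenvalues. So there is a finite, nonzero number of $\Gamma$ taking $\theta$ to a triple $(\tilde S,I,\tilde R)$ with $\tilde R$ diagonal. Also $L_{C,\theta}$ is invertible, since this holds when $x=y=0$ and $B$ is a large multiple of $I$.

Take $(\tilde S,\tilde R)$ as a first group of $\kappa$ unknowns, and $(\Gamma,\lambda)$ as a second group of $\kappa+1$. In the new basis, solve (10) by Cramer's rule and substitute in (11) and (12). Together with $S\Gamma=\Gamma\tilde S$ this gives $2\kappa+1$ equations. After clearing denominators, their degrees are at most $4qm+1$ in the first group and are bounded in terms of $q$ in the second.

The zeros at which the denominators do not vanish are finite in number, hence isolated, and there are at least $D$ of them. The two-homogeneous Bézout bound on isolated zeros [10] gives $D=O(m^\kappa)$. ■

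For the lower bound we construct $C$ from $U$ and $W$. We use the following elementary fact. If $U$ and $W$ are $m\times l$ of rank $l$, then the equations $CU=X_1$, $C^TW=X_2$ are solvable exactly when $W^TX_1=X_2^TU$, and their solutions form an affine space of dimension $(m-l)^2$. In terms of the *Gram triple* $\gamma=(K,E,F)=(W^TU,U^TU,W^TW)$, the solvability condition for (10) is
$$KS-SK-FP+RE=W^Td\,g^T-b\,c^TU.\tag{13}$$

Let $\mathcal N_\theta$ be the space of triples, with $E,F$ symmetric, for which the left side of (13) vanishes. The infinitesimal changes of basis of $\theta$ are
$$(S\Xi-\Xi S,\ \Xi^TP+P\Xi,\ -\Xi R-R\Xi^T),\qquad\Xi\in\mathbb C^{q\times q},$$
and $\mathcal N_\theta$ is their annihilator under the pairing
$$\langle\gamma,\dot\theta\rangle=\operatorname{tr}(-2K\dot S+F\dot P+E\dot R).$$
Suppose that $P$ is invertible and $RP$ has distinct eigenvalues. Taking $P=I$ and $R$ diagonal shows that only $\Xi=0$ acts trivially, so $\dim\mathcal N_\theta=\kappa$.

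**Lemma 9** *For generic $\theta$ and generic $\gamma\in\mathcal N_\theta$, there is a matrix $C$ of order $2q$ such that the kernel of $L_{C,\theta}$ is spanned by one pair $(U,W)$, whose Gram triple is $\gamma$.*

**Proof** Suppose that $\begin{bmatrix}E&K^T\\K&F\end{bmatrix}$ is invertible. It is then the Gram matrix of a basis $[U\ W]$ of $\mathbb C^{2q}$, and by (13) some $C_0$ satisfies $L_{C_0,\theta}(U,W)=0$. Choose $C_1$ so that $\ker C_1$ and $\ker C_1^T$ are the column spaces of $U$ and $W$, and put $C=C_0+tC_1$.

The coefficient of $t$ in $\Psi$ is a form whose radical consists of the pairs $(UX,WY)$, with $X,Y\in\mathbb C^{q\times q}$. On these pairs $\Psi$ equals
$$\Psi_0(X,Y)=\operatorname{tr}\big(2Y^T(KS-FP)X-2Y^TKXS+Y^TFYP+X^TEXR\big).$$
As $t\to\infty$ the Schur complement of $\Psi$ on this subspace tends to $\Psi_0$. So it suffices that $\Psi_0$ have nullity at most 1.

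Both of our requirements are Zariski open on the vector bundle of pairs $(\theta,\gamma)$, so one example is enough. Take $P=E=I$, $R=F=\operatorname{diag}(1,\dots,q)$, $S=\mathbf e\mathbf e^T$ and $K=\eta S$. At $\eta=0$ the Gram matrix is invertible and
$$\Psi_0=\sum_{i,j}\big(i(Y_{ij}-X_{ij})^2+(j-i)X_{ij}^2\big).$$
The radical of this form is given by $X=Y=\operatorname{diag}(\xi_i)$. On it the coefficient of $\eta$ is $\sum_{i,j}(\xi_i-\xi_j)^2$, which has rank $q-1$. So both requirements hold for small $\eta\ne0$. ■

**Theorem 10** *We have $D(n,k)\ge\lfloor m/(2q\kappa)\rfloor^\kappa$.*

**Proof** We take $c=d=0$, and first construct a nondegenerate solution for a matrix $C$ with $\kappa$ diagonal blocks.

Let $\pi$ have distinct roots $s_i$, and work in a basis where $S=\operatorname{diag}(s_i)$. Any $b,g$ with $b_ig_i=1/\pi'(s_i)$ arise from such a basis. We want a nondegenerate solution $(b,g)$ of
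$$b_ig_i=1/\pi'(s_i),\qquad b_i(Pb)_i=g_i(Rg)_i\qquad(1\le i\le q)\tag{14}$$
such that
$$2g^TRg+3(g^Tb)^2\ne0.\tag{15}$$
If $P=R$ is a generic diagonal matrix, there is one with $b=g$. It persists under perturbation of $\pi,P,R$. The conclusion of Lemma 9 is unaffected by a change of basis, so we may assume that it holds for $\theta$.

Put $E=P+gg^T$ and $F=R+bb^T$. By (14), the matrix $FP-RE=bb^TP-Rgg^T$ has zero diagonal. Hence there is a $K$ with $0\ne\gamma=(K,E,F)\in\mathcal N_\theta$. By rescaling a generic basis of $\mathcal N_\theta$ we obtain a basis with $\gamma_1+\dots+\gamma_\kappa=\gamma$. Lemma 9 gives a block $C_a$ and a pair $(U_a,W_a)$ for each $\gamma_a$. Let $C=C_1\oplus\dots\oplus C_\kappa$, stack the pairs to form $(U,W)$, and define $h$ by (12). Then (10)–(12) hold.

To prove nondegeneracy, let dots denote a first-order variation with the data fixed. Pairing the $a$th block of the linearization of (10) with $(U_a,W_a)$ gives $\langle\gamma_a,\dot\theta\rangle=0$. So $\dot\theta$ is an infinitesimal change of basis, and after subtracting this change we have $\dot\theta=0$. By Lemma 9,
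$$(\dot U_a,\dot W_a)=t_a(U_a,W_a),\qquad\dot\gamma=2\sum_at_a\gamma_a\in\mathcal N_\theta.$$
In particular the second set of equations in (14) is preserved to first order. Since $\dot S=0$, we have $\dot\pi=-2\eta\pi$ for some $\eta$. The nondegeneracy of (14) then forces $(\dot b,\dot g)=\eta(b,g)$.

The last equation of (12) reads $\sum_j\lambda_jh_j=g^TRg+(g^Tb)^2$. Its derivative and (15) give $\eta=0$. So $\dot E=\dot F=0$, and $\dot K$ commutes with $S$. The other equations of (12) give $g^T\dot K=0$, whence $\dot K=0$. All the $t_a$ vanish, and the variation of $(B,x,y,\lambda)$ is zero.

Now let $p=\lfloor m/(2q\kappa)\rfloor$. Form a block diagonal matrix of order $m$ from $p$ independent, small, generic perturbations of each $C_a$, filling any remaining space with a generic block. For each of the $p^\kappa$ ways of choosing one perturbation of every $C_a$, the implicit function theorem gives a solution supported on exactly the chosen blocks.

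The triple $\theta$ of this solution depends only on the chosen blocks. For fixed $\theta$, $\det L_{C',\theta}$ is a nonzero polynomial in $C'$, so $L_{C',\theta}$ is invertible for every other block $C'$. A first-order variation therefore vanishes on the other blocks, and the solution remains nondegenerate. Thus $D\ge p^\kappa$. ■

## 5 The Galois group of the closest matrix which is $M_1,\dots,M_k$

We use the fact that a finite 6-transitive permutation group is alternating or symmetric. This is a consequence of the classification of finite simple groups [3].

**Theorem 11** *If $k\ge3$ and $n\ge72k^2$, then $G(n,k)$ contains the alternating group on the $D(n,k)$ solutions.*

**Proof** For generic data, every solution has $\lambda_q\ne0$ and $P,R$ invertible. Moreover $RP$ is a generic matrix, while $S$ has only finitely many invariant subspaces. So $\mathbb C^q$ is a simple module for the pair $(S,RP)$. We consider only solutions with these properties.

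Let $t\le6$. We will show that the ordered $t$-tuples of distinct solutions of generic data form an irreducible variety. Then $G$ is $\min(6,D)$-transitive, which proves the theorem. Sets of tuples of dimension less than $N$ may be discarded, since they do not occur over generic data.

Put $l=tq$, and note that $m\ge2(l+1)^2$ and $m>4l+4$. For a tuple, write $U=[U_1\cdots U_t]$ and $W=[W_1\cdots W_t]$. Let $S,P,R$ be the corresponding direct sums, and let $b,g$ be the stacked vectors. Then (10) and (13) still hold.

*Step 1: linear relations.* Let $r_1,r_2,r_3$ be the ranks of $U$, $W$ and $[U\ W\ c\ d]$. The multipliers have $l+t$ parameters, and the matrix $[U\ W\ c\ d]$ has at most $r_3m+(l+1)^2$. Given these, (10) leaves at most $(m-r_1)(m-r_2)$ parameters for $C$, and $h$ is determined. If $r_3\le r_1+r_2+1$, the total is less than $m^2+m+2(l+1)^2<N$.

So we may assume that $r_3=r_1+r_2+2$. Applying (10) to null vectors of $U$ and $W$ now gives
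$$S\ker U\subseteq\ker U\subseteq\ker g^T,\qquad P\ker U\subseteq\ker W\subseteq\ker b^T,\qquad R\ker W\subseteq\ker U.\tag{16}$$
Thus $\ker U$ is a submodule of the direct sum of the $t$ simple modules, and it contains none of the summands. If it is zero, then so is $\ker W$, and the columns of $[U\ W\ c\ d]$ are independent.

If the modules are pairwise nonisomorphic, every submodule is a sum of some of them, so $\ker U=0$. We claim that $\ker U=0$ also whenever $t=2$. Otherwise $\ker U=\{(\xi,-\Gamma\xi)\}$ for a module isomorphism $\Gamma$. Similar companion matrices are equal, so $S_1=S_2$ and $\Gamma$ commutes with $S_2$. We have $g_1=\tau g_2$ for a nonzero scalar $\tau$, and $g_1^T=g_2^T\Gamma$ by (16). As the rows $g_2^TS_2^j$ span, $\Gamma=\tau I$. Hence $U_1=\tau U_2$ and $P_1=\tau^2P_2$.

Now $b^TP\ker U=0$ gives $\tau^2=\tau$, so $\tau=1$. Then $WP\ker U=0$ gives $W_1=W_2$. The two solutions coincide, a contradiction.

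*Step 2: the Gram matrix.* Fix $h$ and the $\lambda,P,R$ of each solution. This fixes the diagonal blocks of $E$ and $F$. Equation (13) and the $t$ copies of (12) are then $l^2+t(q+1)$ linear equations in the remaining entries of the Gram matrix of $[U\ W\ c\ d]$. We determine their rank.

The last equation of (12) determines $g_i^TW_i^Td$. The rest of (12) and block $(i,i)$ of (13) then determine $K_{ii}$ and $U_i^Tc$, because the map
$$(X,\xi)\mapsto(XS_i-S_iX+b_i\xi^T,\ g_i^TX)$$
is bijective. Indeed, in its kernel, taking traces against powers of $S_i$ gives $\xi=0$. Then $X$ commutes with $S_i$, and $g_i^TX=0$ gives $X=0$.

For $i\ne j$, blocks $(i,j)$ and $(j,i)$ of (13) are equations for $K_{ij},K_{ji},E_{ij},F_{ij}$, which occur in no other equation. A dependence among their left sides, obtained by taking traces against matrices $X$ and $Y$ respectively, must satisfy
$$S_jX=XS_i,\qquad P_jX+Y^TP_i=0,\qquad XR_i+R_jY^T=0.$$
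So $X$ determines $Y$, and $X$ is a homomorphism from the $i$th module to the $j$th. By Schur's lemma, all the equations are independent if the modules are pairwise nonisomorphic. If $t=2$ and the modules are isomorphic, the rank drops by at most 1.

*Step 3: irreducibility.* On matrices with $2l+2$ independent columns, the Gram map is a submersion. By Witt's extension theorem its fibres are orbits of $O(m,\mathbb C)$. Since $m>4l+4$, some reflection fixes all the columns. The fibres are therefore orbits of $SO(m,\mathbb C)$, and so are irreducible.

Consider the tuples with independent columns and pairwise nonisomorphic modules. They are obtained by choosing in turn:

- $h$ and the parameters $\lambda,P,R$ of each solution, in an open subset of an affine space;
- the remaining Gram entries, in an affine space of constant dimension;
- a point in the fibre of the Gram map;
- the matrix $C$, in an affine space of dimension $(m-l)^2$.

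They therefore form an irreducible variety, of dimension
$$(t+1)(q+1)+(2l+2)m-\big(l^2+t(q+1)\big)+(m-l)^2=N.$$

It remains to discard tuples with two isomorphic modules, and for this we may take $t=2$. By Step 1 the columns are independent. An isomorphism imposes $S_1=S_2$ and $\det R_1P_1=\det R_2P_2$, which are at least two independent conditions on the first choice above. By Step 2 at most one dimension is regained. So these pairs have dimension at most $N-1$, as required. ■

Combining Theorems 1, 8, 10 and 11, we obtain the lower bound for any fixed number of moments.

**Corollary 12** *Fix $k\ge3$. For all sufficiently large $n$, the least order of a formula for the closest generalized doubly stochastic matrix which is $M_1,\dots,M_k$ equals $D(n,k)$, and $D(n,k)=\Theta(n^{(k-1)(k-2)})$.*

## References

[1] Z.-J. Bai, D. Chu, R. C. E. Tan, Computing the nearest doubly stochastic matrix with a prescribed entry, *SIAM Journal on Scientific Computing*, 29 (2007), pp. 635–655.

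[2] C. Bajaj, The algebraic degree of geometric optimization problems, *Discrete and Computational Geometry*, 3 (1988), pp. 177–191.

[3] P. J. Cameron, Finite permutation groups and finite simple groups, *Bulletin of the London Mathematical Society*, 13 (1981), pp. 1–22.

[4] J. Draisma, E. Horobeț, G. Ottaviani, B. Sturmfels, R. R. Thomas, The Euclidean distance degree of an algebraic variety, *Foundations of Computational Mathematics*, 16 (2016), pp. 99–149.

[5] T. Duff, A Galois-theoretic complexity measure for solving systems of algebraic equations, arXiv:2503.17884 (2025).

[6] W. Glunt, T. L. Hayden, R. Reams, The nearest "doubly stochastic" matrix to a real matrix with the same first moment, *Numerical Linear Algebra with Applications*, 5 (1998), pp. 475–482.

[7] W. Glunt, T. L. Hayden, R. Reams, The nearest generalized doubly stochastic matrix to a real matrix with the same first and second moments, *Computational and Applied Mathematics*, 27 (2008), pp. 201–210.

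[8] J. Harris, Galois groups of enumerative problems, *Duke Mathematical Journal*, 46 (1979), pp. 685–724.

[9] D. Kressner, E. Mengi, I. Nakić, N. Truhar, Generalized eigenvalue problems with specified eigenvalues, *IMA Journal of Numerical Analysis*, 34 (2014), pp. 480–501.

[10] A. Morgan, A. Sommese, A homotopy for solving general polynomial systems that respects m-homogeneous structures, *Applied Mathematics and Computation*, 24 (1987), pp. 101–113.

[11] V. Noferini, F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313 (2026).

[12] G. P. Pirola, E. Schlesinger, Monodromy of projective curves, *Journal of Algebraic Geometry*, 14 (2005), pp. 623–642.
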